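\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\w}{\boldsymbol w}
\newcommand{\x}{\boldsymbol x}
\newcommand{\s}{\boldsymbol s}
\newcommand{\tx}{\tilde{\boldsymbol x}}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\title{Empty Classes Become Orthogonal but Do Not Collapse:\\ Training Dynamics in the Open-Set Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the open-set scenario of neural collapse (NC), a normalized classifier keeps vectors for classes that have no training samples. Minimization of the class-wise averaged cross-entropy (CE) and binary cross-entropy (BCE) losses has been taken to show that these vectors merge and become orthogonal to the known classes. The infimum of these losses, however, can be approached with the empty classes placed anywhere, so their geometry is decided by training. In this paper, we determine it for both losses, all scale factors and all class sizes. We prove that gradient flow on unconstrained features, from almost every initialization, reaches standard NC on the known classes and makes the empty classes orthogonal to them, but that no two empty classes merge. The same holds for bounded trajectories of analytic networks whose tangent kernel stays nonsingular. We then locate the exact boundary. If the bias gap of the empty classes grows as $\alpha\log t$, orthogonality occurs precisely for $\alpha\le1$ and collapse precisely for $\alpha\le1/2$, while gradient flow itself has $\alpha=1$. Finally, we give a limiting formula for the amount of partial collapse, and show that any weight decay on the biases restores full collapse.
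\end{abstract}

\section{Introduction}

Neural collapse (NC) \citep{papyan} is the tendency of a trained classifier to map each class to a single point, to align these points with the classifier vectors, and to arrange them as a simplex equiangular tight frame (ETF). For normalized features on balanced data, this configuration minimizes both the cross-entropy (CE) loss \citep{lu,yaras} and the binary cross-entropy (BCE) loss \citep{lib}.

On imbalanced data, the classifier vectors of rare classes may instead merge. This minority collapse was found by \citet{fang}. Its threshold for two class sizes was computed by \citet{hong}, and a contrastive analogue was proved by \citet{nguyen}. The extreme case is a class with no samples at all. Such classes serve as placeholders in open-set recognition \citep{zhou}, and occur as unseen tokens in language models. For unnormalized softmax layers, \citet{gao} showed that unseen tokens are driven in a common direction when some direction is negatively correlated with all features. \citet{lazic} proved that $\ell_2$-regularized gradient descent contracts their mutual distances once the model fits the data well.

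\citet{lia} brought empty classes into NC theory, using normalized vectors, learnable biases and class-wise averaged losses. For finite biases they derived lower bounds whose equality cases, when the feature mean is nonzero, have all empty-class vectors equal. They also showed that the biases of the empty classes diverge as the loss approaches its infimum. They concluded that the known classes form standard NC, while the empty classes coincide and become orthogonal to them. This reasoning first optimizes the vectors and then sends the biases to infinity. Training moves both at once, and a diverging bias switches off the force on its vector. Their experiments suggest that the order matters: for ResNet18 trained with CE, the mean cosine between empty classes is only $0.48$ to $0.84$.

In this paper we analyze the training dynamics globally and find that orthogonality and collapse have different causes. If $\eps(t)$ is the scale of the probability assigned to an empty class, then orthogonality is governed by $\int\eps\,dt$ and collapse by $\int\eps^2\,dt$. Along gradient flow the first integral is infinite and the second is finite. Thus the predicted orthogonality holds almost surely, and the predicted collapse fails almost surely. To our knowledge, neither the failure nor the threshold between the two behaviors was known.

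The proofs build on several existing ideas. Selection among minimizers by a slowly vanishing term is classical for convex problems \citep{attouch}; here it takes place in two successive nonconvex stages. Our landscape argument adapts \citet{journee}, \citet{zhu} and \citet{yaras}. The invariant-cone method of stable manifold theory replaces the autonomous saddle-avoidance theorem of \citet{lee}. Convergence is proved with talweg estimates \citep{bolte} and techniques from the gradient conjecture \citep{kmp}; see also \citet{do}.

\section{Preliminaries}

\subsection{The open-set scenario}

There are $K$ classes. The first $K_1\ge2$ are \emph{known}, with $n_k\ge1$ samples each, and the remaining $m=K-K_1\ge1$ are \emph{empty}. Sample $i\in[N]$ has label $k(i)\le K_1$ and feature $\x_i$. Class $j$ has a vector $\w_j$ and a bias $b_j$. All $\x_i$ and $\w_j$ lie on the unit sphere $\mathbb S^{d-1}$, and we assume $d>K_1$ throughout. For a scale factor $\gamma>0$, put $z_{ij}=\gamma\w_j^\top\x_i-b_j$ and $\pi_i=1/(K_1n_{k(i)})$. The class-wise averaged loss $f$ is one of
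\begin{align}
f_{\rm ce}&=\sum_i\pi_i\Big(\log\sum_{j=1}^K\e^{z_{ij}}-z_{ik(i)}\Big),\\
f_{\rm bce}&=\sum_i\pi_i\Big(\sum_{j=1}^K\log(1+\e^{z_{ij}})-z_{ik(i)}\Big).
\end{align}
We write $\tx=\sum_i\pi_i\x_i$ for the feature mean and $\s=\sum_{j>K_1}\w_j$ for the sum of the empty-class vectors.

The features come from a parameter $\theta\in\Theta$. We assume that $\Theta$ is an analytic submanifold of a Euclidean space, and that $\theta\mapsto(\x_i)_i\in(\mathbb S^{d-1})^N$ is analytic with surjective differential. The unconstrained feature model (UFM) is the identity map. For a network with analytic activations, $\Theta$ is the open set of weights at which the normalized features are defined and their tangent kernel is nonsingular. A trajectory is \emph{confined} if $\theta(t)$ stays in a compact subset of $\Theta$. In the UFM every trajectory is confined.

\subsection{The bias gap}

Let $\bar b$ be the mean of the known biases for CE, and $\bar b=0$ for BCE. Define the \emph{gap} $\delta$ and the relative biases by
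\[
\delta=\frac1m\sum_{j>K_1}b_j-\bar b,\qquad
\beta_k=b_k-\bar b\quad(k\le K_1),\qquad
\beta_j=b_j-\bar b-\delta\quad(j>K_1).
\]
Let $Y$ be the manifold of triples $y=(\theta,\boldsymbol W,\boldsymbol\beta)$, with the induced metric and volume. With $\eps=\e^{-\delta}$, the loss is a function $f=G(y,\eps)$. Gradient flow on all parameters, with the vectors kept on their spheres, reads
\begin{equation}\label{gf}
\dot y=-\nabla G(y,\eps),\qquad \dot\delta=\kappa\,\eps\,\partial_\eps G(y,\eps),
\end{equation}
where $\kappa=1/m+1/K_1$ for CE and $\kappa=1/m$ for BCE.

\subsection{Three nested geometries}

For BCE, let $b^\star$ be the unique solution of
\[
1+\e^{b+\gamma/(K_1-1)}=(K_1-1)(1+\e^{\gamma-b}).
\]
For CE, let $b^\star=0$. Write $V=\operatorname{span}\{\w_k:k\le K_1\}$, and define $Y=Y_0\supset Y_1\supset Y_2\supset Y_3$ as follows.
\begin{itemize}
\item $Y_1$ (standard NC): $\x_i=\w_{k(i)}$ for all $i$, and $\w_k^\top\w_l=-1/(K_1-1)$ and $\beta_k=b^\star$ for known classes $k\ne l$.
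\item $Y_2$ (orthogonality): in addition, $\w_j\perp V$ and $\beta_j=0$ for all $j>K_1$.
\item $Y_3$ (minority collapse): in addition, all $\w_j$ with $j>K_1$ are equal.
\end{itemize}
The loss tends to its infimum as $\delta\to\infty$ at \emph{every} point of $Y_1$. Approaching the infimum therefore implies neither orthogonality nor collapse.

Two constants will appear. The first is the probability $q$ that standard NC assigns to a wrong known class, and the second is a normalizer:
\begin{align*}
\text{CE:}\quad&q^{-1}=K_1-1+\e^{\gamma K_1/(K_1-1)},&&Z=\e^\gamma+(K_1-1)\e^{-\gamma/(K_1-1)};\\
\text{BCE:}\quad&q^{-1}=1+\e^{b^\star+\gamma/(K_1-1)},&&Z=1.
\end{align*}
We say that the limit of a flow is \emph{diffuse on} $Y_\ell$ if, for every null subset $A$ of the manifold $Y_\ell$, the initializations converging to a point of $A$ form a null subset of $Y$.

\section{Main Results}

\subsection{Gradient Flow in the Open-Set Scenario}

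\begin{theorem}\label{t1}
Consider the gradient flow \eqref{gf} for CE or BCE, and fix the initial gap. Along every confined trajectory, $y(t)$ converges. For almost every initialization with a confined trajectory, the following hold.
\begin{itemize}
\item (NC and orthogonality) The limit lies in $Y_2$, and $\delta(t)=\log t+\log(\kappa m/Z)+o(1)$.
\item (no minority collapse) The limiting vectors of the empty classes are pairwise distinct. They span a space of the largest possible dimension, $\min\{m,d-K_1+1\}$.
\item (feature mean) Their sum $\s_\infty$ is nonzero, and
\begin{equation}\label{rate}
\lim_{t\to\infty}t\,\tx(t)=-\frac{\s_\infty}{Kq}\ \text{ for CE},\qquad
\lim_{t\to\infty}t\,\tx(t)=-\frac{\s_\infty}{K_1q}\ \text{ for BCE}.
\end{equation}
\end{itemize}
Moreover, the limit is diffuse on $Y_2$. For each nonempty open subset of $Y_2$ and each sufficiently large initial gap, a nonempty open set of initializations converges into that subset.
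\end{theorem}
\begin{proof}
See Section \ref{p12} of the Appendix.
\end{proof}

The last statement shows that training imposes no particular geometry on the empty classes inside $V^\perp$. With positive probability they finish close to any prescribed arrangement. Equation \eqref{rate} shows that one empty class is enough to keep the distance to NC at least of order $1/t$. Its coefficient depends on neither the architecture nor the class sizes.

\subsection{The Threshold for Minority Collapse}

To isolate the role of the biases, we now prescribe the gap and train the other parameters:
\begin{equation}\label{sched}
\dot y=-\nabla G(y,\eps(t)),\qquad t\ge t_0.
\end{equation}
A schedule $\eps$ is \emph{regular} if it is positive, $C^1$ and nonincreasing, tends to $0$, and $\dot\eps/\eps^\ell$ has a limit in $[-\infty,0]$ for $\ell=0,1,2$.

\begin{theorem}\label{t2}
Let $\eps$ be regular. For almost every initialization whose trajectory under \eqref{sched} converges in $Y$, the limit lies in $Y_1$ and the following hold.
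\begin{itemize}
\item[(a)] If $\int\eps\,dt<\infty$, no empty-class vector is orthogonal to a known one, and no two coincide. The limit is diffuse on $Y_1$.
\item[(b)] If $\int\eps\,dt=\infty$ and $\int\eps^2dt<\infty$, the limit lies in $Y_2$, and no two empty-class vectors coincide. The limit is diffuse on $Y_2$.
\item[(c)] If $\int\eps^2dt=\infty$, the limit lies in $Y_3$.
\end{itemize}
In cases (b) and (c), $\tx(t)/\eps(t)\to-\s_\infty/(K_1qZ)$.

If $\delta(t)=\delta_0+\alpha\log t$ with $\alpha>0$, every confined trajectory converges. The three cases are then $\alpha>1$, $\frac12<\alpha\le1$ and $\alpha\le\frac12$.
\end{theorem}
\begin{proof}
See Section \ref{p12} of the Appendix.
\end{proof}

The two integrals have a simple meaning. The known classes push an empty-class vector out of $V$ with a force of order $\eps$. Inside $V^\perp$, the empty classes attract one another only through the features. Together they displace $\tx$ by a multiple of $-\eps\s$, and the displaced features push each of them toward $\s$ with a force of order $\eps^2$.

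Under gradient flow, $\dot\delta$ is comparable to $\eps$. The first integral diverges because $\delta\to\infty$. The second converges because $\int\dot\delta^2dt$ is at most $\kappa$ times the initial loss. Full collapse would thus require an infinite decrease of the loss.

\subsection{The Amount of Collapse}

When $\int\eps^2dt$ is finite, it still measures how far the empty classes move toward each other.

\begin{theorem}\label{t3}
Let $p\in Y_2$ and $\chi=\gamma/(K_1qZ^2)$. Start \eqref{sched} at $p$, along a sequence of positive nonincreasing $C^1$ schedules with
\[
\eps(t_0)\to0,\qquad \chi\int_{t_0}^\infty\eps^2dt\to\sigma<\infty.
\]
Then all but finitely many of the trajectories converge. Their limits tend to the point obtained from $p$ by running
\begin{equation}\label{lohe}
\dot\w_j=\s-(\s^\top\w_j)\w_j,\qquad j>K_1,
\end{equation}
for time $\sigma$, with all other coordinates fixed. If $m\ge2$ and the empty-class vectors at $p$ are orthonormal, their final pairwise cosines tend to
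\begin{equation}\label{cos}
\frac{\e^{2m\sigma}-1}{\e^{2m\sigma}+m-1}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{p34} of the Appendix.
\end{proof}

Equation \eqref{lohe} is the well-known consensus flow on the sphere \citep{lohe,markdahl}, run here for a finite time only. By \eqref{cos}, the remaining spread can be exponentially small. A measured cosine close to $1$ is therefore compatible with Theorem \ref{t1}.

Exact collapse returns when the biases are prevented from diverging.

\begin{theorem}\label{t4}
Let $d>K$. Either fix all biases at zero, or add $\frac\lambda2\|\boldsymbol b\|^2$ to the loss for some $\lambda>0$. For almost every initialization with a confined trajectory, gradient flow converges to a global minimizer at which all empty-class vectors coincide.
\end{theorem}
\begin{proof}
See Section \ref{p34} of the Appendix.
\end{proof}

For the UFM with $m\ge2$ and an initialization that has a density, the probability of minority collapse therefore jumps from $1$ at every $\lambda>0$ to $0$ at $\lambda=0$.

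\section{Comparison with Published Experiments}

Let $\bar c$ be the mean pairwise cosine of the empty classes, so that $\|\s\|^2=m+m(m-1)\bar c$. By \eqref{rate}, $\tx$ becomes opposite to the \emph{sum} of their vectors. In the limit,
\begin{equation}\label{pred}
\frac1m\sum_{j>K_1}\frac{\w_j^\top\tx}{\|\tx\|}=-\sqrt{\frac{1+(m-1)\bar c}{m}}.
\end{equation}
This relation has no fitted parameter. Table \ref{tab} compares it with all ResNet18 runs in Table 2 of \citet{lia} that have $\|\tx\|>0.1$. We ran no new experiments.

\begin{table}[h]
\centering
\begin{tabular}{llc|ccc}
\hline
Loss&Dataset&$K_1$&reported $\bar c$&right side of \eqref{pred}&reported left side\\
\hline
CE&CIFAR10&7&.843&$-.946$&$-.926$\\
CE&CIFAR10&5&.738&$-.889$&$-.866$\\
CE&CIFAR10&3&.558&$-.788$&$-.757$\\
CE&CIFAR100&30&.649&$-.809$&$-.798$\\
BCE&CIFAR10&5&.999&$-1.000$&$-.991$\\
BCE&CIFAR10&3&.999&$-1.000$&$-.999$\\
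BCE&CIFAR100&30&1.000&$-1.000$&$-.996$\\
\hline
\end{tabular}
\caption{Alignment of the empty classes with the feature mean. The collapsed geometry predicts $-1$ in every row.}\label{tab}
\end{table}

In these runs, incomplete collapse accounts for most of the large deviations from $-1$. For smaller $\|\tx\|$ the agreement is worse, sometimes much worse. As \citet{lia} note, the direction of a short mean is sensitive to noise. Since these are finite runs of SGD, the table is a consistency check only.

\section{Conclusion}

This paper determines what gradient flow does to the classifier vectors of empty classes. They become orthogonal to the known classes, and almost surely remain distinct. Collapse is a second-order effect, which is completed only when $\int\e^{-2\delta}dt$ diverges.

Our results concern continuous time, and ``almost every'' includes the relative biases. For networks, confinement is an assumption, as is convergence for schedules other than power laws. Stochastic and adaptive optimizers remain to be analyzed.

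\section*{Appendix: Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Basics}

The letters $c,C$ denote positive constants that may change from line to line. Differential inequalities for norms hold almost everywhere. A \emph{strict saddle} is a critical point whose Hessian has a negative eigenvalue.

The function $G$ is analytic near $Y\times[0,\infty)$, and $\partial_\eps G>0$. Write $G=G_0+\eps G_1+\eps^2G_2+O(\eps^3)$. Then $G_0$ is the loss without the empty classes, and
\begin{equation}\label{G1}
G_1=\sum_i\frac{\pi_i}{Z_i}\sum_{j>K_1}\e^{\gamma\w_j^\top\x_i-\beta_j},
\end{equation}
where $Z_i=\sum_{k\le K_1}\e^{\gamma\w_k^\top\x_i-\beta_k}$ for CE and $Z_i=1$ for BCE. Define a potential $\psi_\ell$ on $Y_\ell$ by $\psi_0=G_0$, $\psi_1=G_1|_{Y_1}$ and
\begin{equation}\label{psi2}
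\psi_2(p)=G_2(p)+\min_{\xi\in T_pY}\Big\{\tfrac12\operatorname{Hess}G_0(\xi,\xi)+dG_1(\xi)\Big\}.
\end{equation}
To treat \eqref{gf} and \eqref{sched} together, we study
\begin{equation}\label{gen}
\dot y=-a(y,\eps(t))\,\nabla G(y,\eps(t)),
\end{equation}
where $a$ is smooth and positive on $Y\times[0,\infty)$. Its finite-time flow maps are diffeomorphisms between open sets, so preimages of null sets are null.

In Lemma \ref{conv}, \emph{definable} refers to the real field with restricted analytic functions and real powers. This structure is o-minimal and polynomially bounded \citep{miller}. We use the following standard consequences \citep{vdd}.
\begin{itemize}
\item[(O1)] Derivatives, extrema and limits of definable families are definable. A definable family of nonempty sets has a definable selection.
\item[(O2)] In a definable family of functions of one variable, each function is $C^1$ and monotone between a uniformly bounded number of definable breakpoints.
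\item[(O3)] A definable $k(t)$ is eventually zero, or satisfies $k(t)\sim k_0t^\rho$ and $tk'/k\to\rho$ as $t\to\infty$, with $k_0\neq0$. The analogue holds at $0$. In particular $|tk'|\le C|k|$ for large $t$, and $tk'\to0$ if $k$ is bounded.
\end{itemize}

\section{Proofs of Theorems \ref{t1} and \ref{t2}}\label{p12}

We first deduce the theorems from the lemmas below, and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{t2}]
We prove the theorem for the more general equation \eqref{gen}. Suppose that the limit lies in $Y_\ell$, with $\ell\le2$ and $\int\eps^\ell=\infty$. By Lemma \ref{select}, outside a null set of initializations it is a critical point of $\psi_\ell$ and not a strict saddle. By Lemma \ref{land}, it then lies in $Y_{\ell+1}$. Starting from $\ell=0$, this places the limit in $Y_1$, $Y_2$ and $Y_3$ in cases (a), (b) and (c), respectively.

Lemma \ref{freeze} gives diffuseness in (a) and (b). On $Y_1$ the empty-class vectors range freely over $\mathbb S^{d-1}$. On $Y_2$ they range freely over the unit sphere of $V^\perp$, which has dimension $d-K_1\ge1$. The relations excluded in (a) and (b) therefore define null sets.

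In (b) and (c), Lemma \ref{select} with $\ell=1$ gives $u_0=o(\eps)$, so \eqref{mean} gives the limit of $\tx/\eps$. Convergence for $\delta=\delta_0+\alpha\log t$ follows from Lemmas \ref{bdd} and \ref{conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\tau=\e^\delta$, so that $\dot\tau=\kappa\,\partial_\eps G>0$. On a confined trajectory, Lemma \ref{bdd} shows that $\dot\tau$ lies between positive constants, so $\tau\to\infty$. With $\tau$ as time, $y$ solves \eqref{gen} for $\eps=1/\tau$ and $a=1/(\kappa\,\partial_\eps G)$. This is case (b) above, with $\alpha=1$.

The conditions $\s=0$ and $\dim\operatorname{span}\{\w_j\}_{j>K_1}<\min\{m,d-K_1+1\}$ define null subsets of $Y_2$, so diffuseness excludes them. On $Y_2$ we have $G_1=m/Z$, and hence $\tau/t\to\kappa m/Z$. This gives the expansion of $\delta$, and also
\[
t\,\tx\to-\s_\infty/(K_1q\kappa m),
\]
which is \eqref{rate}. The final statement follows from the first assertion of Lemma \ref{freeze}, because a large initial gap is a late initial value of $\tau$.
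\end{proof}

\subsection{The three potentials}

\begin{lemma}\label{land}
For $\ell=0,1,2$, every critical point of $\psi_\ell$ outside $Y_{\ell+1}$ is a strict saddle. For $\ell=0,1$, the set $Y_{\ell+1}$ is a submanifold of global minimizers of $\psi_\ell$, and its tangent space is the kernel of the Hessian. Finally,
\[
\psi_2=\mathrm{const}-\tfrac\chi2\|\s\|^2,\qquad \chi=\gamma/(K_1qZ^2),
\]
and every minimizer $\xi$ in \eqref{psi2} satisfies $d\tx(\xi)=-\s/(K_1qZ)$.
\end{lemma}

\begin{proof}
\emph{The potential $\psi_0$.} The assertions are preserved under pullback by a submersion. We may therefore work in the UFM and omit the empty classes.

Regard $G_0$ as a convex function of the logits $z_{ik}=\gamma\w_k^\top\x_i-\beta_k$. At the NC logits $z^\star$, its gradient is
\[
g^\star_{ik}=\pi_iq\big(1-K_1\mathbf 1_{k=k(i)}\big).
\]
For BCE this uses the equation defining $b^\star$. Put $\bar\w=K_1^{-1}\sum_{k\le K_1}\w_k$. Since $\sum_ig^\star_{ik}=0$, the biases cancel in $\langle g^\star,z-z^\star\rangle$, and expanding this product gives
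\begin{equation}\label{sos}
G_0(z)-G_0(z^\star)=\mathcal B(z)+\frac{\gamma qK_1}{2}\Big(\sum_i\pi_i\|\x_i-\w_{k(i)}-\tx+\bar\w\|^2+\|\tx\|^2+\|\bar\w\|^2\Big).
\end{equation}
Here $\mathcal B(z)=G_0(z)-G_0(z^\star)-\langle g^\star,z-z^\star\rangle\ge0$. For BCE, $\mathcal B$ vanishes only at $z^\star$ and has positive definite Hessian. For CE, the same holds modulo the addition of a constant to the logits of each sample.

If \eqref{sos} vanishes, then $\x_i=\w_{k(i)}$ and $\bar\w=0$. For CE this gives $\sum_kz_{ik}=0=\sum_kz^\star_{ik}$, so $z=z^\star$ for both losses. The positive logits give $\beta_k=b^\star$, and the negative logits give the ETF. Thus the minimizers form the single orbit $Y_1$ of the orthogonal group.

A vector in the kernel of the Hessian satisfies the linearizations of the same conditions. It fixes the $\beta_k$, moves $\x_i$ together with $\w_{k(i)}$, and preserves $\bar\w$ and all $\w_k^\top\w_l$ to first order. As $\w_1,\dots,\w_{K_1-1}$ are independent, it is an infinitesimal rotation, and so is tangent to $Y_1$. All critical points outside $Y_1$ are strict saddles by Lemma \ref{bm} with $J=K_1$.

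\emph{The potential $\psi_1$.} On $Y_1$,
\[
\psi_1=\frac1{K_1Z}\sum_{j>K_1}\e^{-\beta_j}\sum_{k\le K_1}\e^{\gamma\w_j^\top\w_k}.
\]
Since $\sum_k\w_k=0$ and $\sum_j\beta_j=0$, Jensen's inequality gives $\psi_1\ge m/Z$, with equality exactly on $Y_2$. This set is a bundle of products of spheres. Along it, the Hessian is positive definite on the variations of the $\beta_j$ and of the $\w_j$ in the directions of $V$. These variations form a complement of $TY_2$ in $TY_1$.

At any critical point, $\sum_k\e^{\gamma v_k}\w_k=\lambda\w_j$, where $v_k=\w_j^\top\w_k$ and $\lambda=\sum_kv_k(\e^{\gamma v_k}-1)$. If $\w_j\not\perp V$, then $\lambda>0$, so $\w_j\in V$. Rotating $\w_j$ toward $V^\perp$ by an angle $\phi$ replaces the inner sum by $\sum_k\e^{\gamma v_k\cos\phi}$, whose second derivative at $0$ is $-\gamma\lambda<0$. If instead all $\w_j\perp V$, criticality in the biases gives $\beta_j=0$, and the point lies in $Y_2$.

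\emph{The potential $\psi_2$.} The function $G_2$ is constant on $Y_2$, since all $\w_j^\top\x_i$ and $\beta_j$ are. For CE,
\[
\sum_i\pi_i\log Z_i=G_0+\gamma\sum_i\pi_i\w_{k(i)}^\top\x_i,
\]
and both terms have zero differential at points of $Y_1$. Differentiating \eqref{G1} at a point of $Y_2$ therefore gives $dG_1=(\gamma/Z)\,\s^\top d\tx$ for both losses. By \eqref{sos}, the expression minimized in \eqref{psi2} is at least
\[
\tfrac12\gamma qK_1\|d\tx(\xi)\|^2+(\gamma/Z)\,\s^\top d\tx(\xi)\ge-\tfrac\chi2\|\s\|^2.
\]
The last inequality is an equality only for $d\tx(\xi)=-\s/(K_1qZ)$. Both bounds are attained by moving every feature with this velocity and fixing the classifier. Indeed, $\s\perp V$, so this motion is tangent to the spheres and preserves the known logits to first order.

A critical point of $\psi_2$ has $\s=0$, or has $\w_j=\pm\s/\|\s\|$ for every $j>K_1$. Outside $Y_3$, some $j$ thus has $\s^\top\w_j\le0$. Rotate this vector within $V^\perp$, which has dimension at least two. The second derivative of $\|\s\|^2$ is $2(1-\s^\top\w_j)>0$, so the point is a strict saddle.
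\end{proof}

\begin{lemma}\label{bm}
Let $J<d$. Let $h(M,b)$ be smooth and convex in $M\in\mathbb R^{N\times J}$ and a vector $b$, with all $g_{ij}=\partial h/\partial M_{ij}$ nonzero. Substitute $M_{ij}=\w_j^\top\x_i$, with unit vectors in $\mathbb R^d$. A critical point with positive semidefinite Hessian minimizes $h$ over all $b$ and all unit vectors of any dimension. At such a point, $\sum_ig_{ij}\x_i=\mu_j\w_j$ with $\mu_j<0$.
\end{lemma}

\begin{proof}
Criticality gives $\partial_bh=0$, $\sum_jg_{ij}\w_j=\lambda_i\x_i$ and $\sum_ig_{ij}\x_i=\mu_j\w_j$.

Suppose that some $\lambda_i=0$. Then the $\w_j$ are dependent, so there is a unit vector $\boldsymbol e$ orthogonal to all of them and to $\x_i$. Rotate $\x_i$ and $\w_1$ toward $\boldsymbol e$ by angles $\phi$ and $\omega$. In the second-order expansion of $h$, the coefficient of $\phi^2$ is $-\lambda_i/2=0$, and that of $\phi\omega$ is $g_{i1}\ne0$. The Hessian is indefinite, a contradiction.

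Hence all $\x_i$ lie in the span of the $\w_j$. Rotate all vectors toward a unit normal of this span, by angles $\phi_i$ and $\omega_j$. Then $M$ is unchanged to first order, and positive semidefiniteness gives
\[
2\sum_{i,j}g_{ij}\phi_i\omega_j-\sum_i\lambda_i\phi_i^2-\sum_j\mu_j\omega_j^2\ge0.
\]
Since $g_{ij}\ne0$, this forces $\mu_j<0$. Apply the inequality to each coordinate of another configuration, with matrix $M'$, and sum. We obtain
\[
2\langle g,M'\rangle\ge\sum_i\lambda_i+\sum_j\mu_j=2\langle g,M\rangle.
\]
Convexity of $h$ completes the proof.
\end{proof}

\subsection{Separation of time scales}

\begin{lemma}\label{nf}
Let $\ell\in\{0,1,2\}$ and $p\in Y_\ell$. Near $p$ there are coordinates $u=(u_0,\dots,u_\ell)$ with vector blocks $u_j$, depending smoothly on $\eps$, with the following properties. At $\eps=0$, $p$ is the origin and $Y_\ell=\{u_j=0\text{ for }j<\ell\}$. Put
\[
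S=\sum_{j<\ell}\|u_j\|,\qquad E=\sum_{j<\ell}\eps^j\|u_j\|,\qquad R=(S+\eps)(E+\eps^\ell)+|\dot\eps|.
\]
While $u$ and $\eps$ are small, solutions of \eqref{gen} satisfy
\begin{gather}
\dot u_j=-\eps^jA_j(u_\ell)u_j+O(R)\quad(j<\ell),\qquad
\dot u_\ell=-\eps^\ell a\nabla\psi_\ell(u_\ell)+O(R),\label{one}\\
\dot S\le-cE+C(\eps^{\ell+1}+|\dot\eps|).\label{S}
\end{gather}
Here the $A_j(u_\ell)$ are symmetric positive definite, and $\nabla\psi_\ell$ is the gradient on $Y_\ell$.

Put $A_j=A_j(0)$ for $j<\ell$, and let $A_\ell$ be $a(p,0)$ times the coordinate Hessian of $\psi_\ell$ at $p$. For any $\eta>0$, in a sufficiently small neighborhood of $(u,\eps)=0$, the difference $\Delta$ of two solutions satisfies $\dot\Delta_j=-\eps^jA_j\Delta_j+r_j$ for $j\le\ell$, with
\begin{equation}\label{two}
\|r\|\le\eta\sum_{j\le\ell}\eps^j\|\Delta_j\|+C\Big(E+\eps^\ell\big(\eta+\|\nabla\psi_\ell(p)\|\big)+|\dot\eps|\Big)\|\Delta\|.
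\end{equation}
Here $E$ refers to the first solution. The constants depend on neither $\eta$ nor the schedule.

If $\ell=1$ and $p\in Y_2$, then as $(u,\eps)\to0$,
\begin{equation}\label{mean}
\tx=-\eps\,\s(p)/(K_1qZ)+o(\eps)+O(\|u_0\|).
\end{equation}
\end{lemma}

\begin{proof}
Choose coordinates $u_\ell$ on $Y_\ell$ that are orthonormal at $p$. For $j<\ell$, let $u_j$ be orthonormal coordinates in the normal bundle of $Y_{j+1}$ in $Y_j$. Along $Y_\ell$, the metric is block diagonal, and its first $\ell$ blocks are identities.

Suppose $\ell\ge1$. By Lemma \ref{land} and the implicit function theorem, $G$ has a nondegenerate local minimizer $u_0=h_0(u_1,\dots,u_\ell,\eps)$ in its first block, with $h_0=0$ at $\eps=0$. The minimum value has the form $\min G_0+\eps\hat G$, where $\hat G$ is smooth and $\hat G|_{\eps=0}=\psi_1$.

At a point of $Y_2$, $dG_1$ vanishes on $TY_1$, which is the kernel of $\operatorname{Hess}G_0$. The minimum in \eqref{psi2} can therefore be taken over the $u_0$ directions. Taylor expansion shows that, on $Y_2$ and at $\eps=0$, the vector $\partial_\eps h_0$ attains this minimum and $\partial_\eps\hat G=\psi_2$.

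If $\ell=2$, minimize $\hat G$ over $u_1$ in the same way. The minimizer $h_1(u_2,\eps)$ vanishes at $\eps=0$, and the minimum value is $m/Z+\eps\psi_2+O(\eps^2)$.

Now replace $u_j$ by $u_j-h_j$ for $j<\ell$. This change is the identity at $\eps=0$, and it gives
\[
G=c_0(\eps)+\sum_{j<\ell}\eps^jQ_j(u,\eps)+\eps^\ell\psi(u_\ell,\eps),\qquad\psi(\cdot,0)=\psi_\ell.
\]
Each $Q_j$ vanishes to second order on $\{u_j=0\}$ and has positive definite Hessian in $u_j$. Thus $dQ_j$ is a smooth matrix times $u_j$, and \eqref{gen} becomes
\begin{equation}\label{form}
\dot u=-\sum_{j<\ell}\eps^jB_j(u,\eps)u_j-\eps^\ell B_\ell(u,\eps)\,\partial_{u_\ell}\psi+\dot\eps\,v(u,\eps),
\end{equation}
with smooth $B_j$ and $v$. The last term comes from the moving coordinates.

When $S=\eps=0$, only the $j$th block row of $B_j$ is nonzero. For $j<\ell$ it equals $A_j(u_\ell)=a\,\partial^2_{u_j}Q_j$. For $j=\ell$ it is $a$ times the inverse metric of $Y_\ell$. This proves \eqref{one}. Summing over $j<\ell$ and using $S\eps^\ell\le\eps E$ gives \eqref{S}.

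For \eqref{two}, subtract two copies of \eqref{form}, writing
\[
B_j(u)u_j-B_j(\hat u)\hat u_j=B_j(\hat u)\Delta_j+\big(B_j(u)-B_j(\hat u)\big)u_j,
\]
and likewise for $B_\ell\,\partial_{u_\ell}\psi$. Replacing $B_j(\hat u)$ and $\partial^2_{u_\ell}\psi$ by their values at the origin produces the first term of \eqref{two}. The Lipschitz bounds on $B_j$ and $v$ produce the second.

Finally, $\tx$ vanishes on $Y_1$, and the original normal coordinate is $u_0+h_0$. Hence \eqref{mean} follows from the last assertion of Lemma \ref{land}.
\end{proof}

\begin{lemma}\label{select}
Let $\eps$ be regular, $\ell\in\{0,1,2\}$ and $\int\eps^\ell=\infty$. If a solution of \eqref{gen} converges to a point of $Y_\ell$, then $E=o(\eps^\ell)$ in any chart of Lemma \ref{nf} containing that point, and the point is critical for $\psi_\ell$. The initializations converging to strict saddles of $\psi_\ell$ form a null set.
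\end{lemma}

\begin{proof}
Since $\dot\eps$ is integrable and $\eps^\ell$ is not, regularity gives $\dot\eps=o(\eps^\ell)$. For $\ell\ge1$, \eqref{S} and $E\ge\eps^{\ell-1}S$ imply
\[
\frac d{dt}\frac S\eps\le\eps^{\ell-1}\Big(-\frac c2\,\frac S\eps+o(1)\Big),
\]
so $S=o(\eps)$. For $\ell=2$ it follows that $R=o(\eps^2)$, and the equation for $u_0$ in \eqref{one} gives $u_0=o(\eps^2)$. In all cases, therefore, $E$ and $R$ are $o(\eps^\ell)$. By \eqref{one}, $\dot u_\ell/\eps^\ell$ converges to the value of $-a\nabla\psi_\ell$ at the limit. This value must vanish, because $u_\ell$ converges and $\int\eps^\ell=\infty$.

Let $p$ be a strict saddle. Fix a small $\eta$ and a neighborhood on which \eqref{two} holds. For a large integer $T$, consider the solutions that stay in this neighborhood and satisfy $E+|\dot\eps|\le\eta\eps^\ell$ for all $t\ge T$. For two of them, split $\Delta_\ell=\Delta^-+\Delta^+$ along the negative and nonnegative eigenspaces of $A_\ell$, and put
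\[
Q=\|\Delta^-\|-\|\Delta^+\|-\sum_{j<\ell}\|\Delta_j\|.
\]
Whenever $Q>0$ we have $\|\Delta\|\le2\|\Delta^-\|$. For small $\eta$, \eqref{two} then gives
\[
\dot Q\ge c\eps^\ell\|\Delta^-\|+c\sum_{j<\ell}\eps^j\|\Delta_j\|-4\|r\|\ge\tfrac c2\eps^\ell Q.
\]
If $Q(T)>0$, this forces $Q\to\infty$, which is impossible. Hence $Q(T)\le0$ for every such pair. The positions of these solutions at time $T$ thus lie on a Lipschitz graph over a proper subspace, and form a null set.

Countably many of these neighborhoods cover all strict saddles. A union over them and over $T$ completes the proof.
\end{proof}

\begin{lemma}\label{freeze}
Let $\eps$ be regular and $\ell\in\{1,2\}$, with $\int\eps^{\ell-1}=\infty$ and $\int\eps^\ell<\infty$. For any neighborhood of a point $p$ in $Y_\ell$, every solution of \eqref{gen} that is sufficiently close to $p$ at a sufficiently late time converges into that neighborhood. The limit is diffuse on $Y_\ell$.
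\end{lemma}

\begin{proof}
Put $\Omega=E+\eps^\ell+|\dot\eps|$. By \eqref{one}, $\|\dot u\|\le C\Omega$. As long as the solution stays in the chart, integration of \eqref{S} gives
\begin{equation}\label{length}
\int_T^t\Omega\le C\Big(S(T)+\eps(T)+\int_T^\infty\eps^\ell\Big).
\end{equation}
The right side is arbitrarily small if $T$ is large and $u(T)$ lies in a small box about the origin. Such a solution never leaves the chart, has small total length, and converges. Since $\int\eps^{\ell-1}S\le\int E<\infty$, its limit has $S=0$. This proves the first assertion.

Take two solutions in the box at time $T$, with $\Delta_j(T)=0$ for all $j<\ell$. Put
\[
P_\pm=\|\Delta_\ell\|\pm\sum_{j<\ell}\|\Delta_j\|.
\]
In \eqref{two}, the terms $\eta\eps^j\|\Delta_j\|$ with $j<\ell$ are absorbed by the contraction of $\Delta_j$. Consequently,
\[
\dot P_+\le C\Omega P_+,\qquad\dot P_-\ge-C\Omega P_+.
\]
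By \eqref{length} we may assume $C\int_T^\infty\Omega\le1/4$. Gronwall's inequality then gives
\[
\|\Delta_\ell(\infty)\|\ge\big(1-\tfrac14\e^{1/4}\big)\|\Delta_\ell(T)\|\ge\tfrac12\|\Delta_\ell(T)\|.
\]
On each slice of the box with $u_0,\dots,u_{\ell-1}$ fixed, the limit map is therefore injective with Lipschitz inverse. The slice has the same dimension as $Y_\ell$, so the preimage of a null subset of $Y_\ell$ is null in each slice. The limit map is Borel, and Fubini's theorem shows that this preimage is null in the box. Cover $Y_\ell$ by countably many boxes, and take the union over them and over large integers $T$.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{bdd}
On a confined trajectory of \eqref{gf}, or of \eqref{gen} with nonincreasing $\eps$, $y(t)$ stays in a compact subset of $Y$.
\end{lemma}

\begin{proof}
The loss is nonincreasing, because $\partial_\eps G>0$ and $\dot\eps\le0$. For BCE, a bound on the loss bounds all biases from below and the known biases from above. For CE, it bounds $b_k-b_j$ from above for every known $k$ and every $j$. In both cases, the known $\beta_k$ and the numbers $\eps\e^{-\beta_j}$, $j>K_1$, are bounded.

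It follows that $p_j=-\partial f/\partial b_j$ lies between $c\eps\e^{-\beta_j}$ and $C\eps\e^{-\beta_j}$ for $j>K_1$. Using $\sum_{j>K_1}\beta_j=0$, and setting $a=1$ for \eqref{gf}, we get
\[
\frac d{dt}\,\frac12\sum_{j>K_1}\beta_j^2=a\sum_{j>K_1}\beta_jp_j\le a\eps\Big(C-c\,\big|\min_{j>K_1}\beta_j\big|\Big).
\]
The right side is negative when $\sum_{j>K_1}\beta_j^2$ is large.
\end{proof}

\begin{lemma}\label{conv}
Let $\eps(t)=\eps_0t^{-\alpha}$ with $\alpha>0$. Every solution of \eqref{gen} that stays in a compact set has finite length.
\end{lemma}

\begin{proof}
Enclose the trajectory in a compact definable set $B\subset Y$. Put $H(y,t)=tG(y,\eps(t))$ and $g=\|\nabla H\|$. These functions are definable for $y\in B$ and large $t$. In the time $r=\log t$ we have $dy/dr=-a\nabla H$, with $a$ between positive constants. We must show that $\int g\,dr<\infty$.

\emph{Step 1: levels at which the gradient is small.} Let
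\[
\mu(h,t)=\min\{g(y,t):y\in B,\ H(y,t)=h\},
\]
with $\min\emptyset=\infty$, and choose a minimizer $y(h,t)$ definably. By (O2), the total length of the $C^1$ pieces of $y(\cdot,t)$ is bounded uniformly in $t$. On these pieces, $1=\langle\nabla H,\partial_hy\rangle\le\mu\|\partial_hy\|$. Therefore
\begin{equation}\label{talweg}
\int_{\mathbb R}\frac{dh}{\mu(h,t)}\le C.
\end{equation}
For large $t$, choose definable $c_1(t)<\dots<c_n(t)$ such that $\mu(\cdot,t)$ is infinite, or finite and monotone, on each complementary interval. Between $H(y,t)$ and one of the adjacent $c_i$, we have $\mu\le g(y,t)$. Thus \eqref{talweg} gives $\min_i|H-c_i|\le Cg$.

Keep only one function from each group of $c_i$ with bounded differences. The remaining gaps tend to infinity, and
\begin{equation}\label{dist}
D:=\min_i|H-c_i|\le C(1+g).
\end{equation}

\emph{Step 2: the explicit time dependence.} Let $\hat H=H-c_i$. For each $L$ there is $\nu>0$ such that, on $B$ and for large $t$,
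\begin{equation}\label{dt}
|t\partial_t\hat H|\le C(1+|\hat H|+g),\qquad
|t\partial_t\hat H|\le t^{-\nu}(1+g)\quad\text{if }|\hat H|\le L,
\end{equation}
where $C$ does not depend on $L$. To see this, let $y_*(t)$ be a definable curve in $B$, and put $k(t)=\hat H(y_*(t),t)$. Then
\[
t\partial_t\hat H=tk'-\langle\nabla H,ty_*'\rangle,
\]
and (O3) gives $ty_*'\to0$ and $|tk'|\le C|k|$. Choosing $y_*$ to maximize $|t\partial_t\hat H|/(1+|\hat H|+g)$ proves the first bound. Next choose it to maximize $|t\partial_t\hat H|/(1+g)$ on $\{|\hat H|\le L\}$, if this set is eventually nonempty. Then $k$ is bounded, so the maximum tends to $0$. By (O3) it does so at a power rate.

\emph{Step 3: the trajectory follows one level.} Put $h_i=H(y(t),t)-c_i(t)$. By \eqref{dist} and \eqref{dt}, there is $L$ such that, at large times,
\begin{equation}\label{ric}
\frac{dh_i}{dr}\le-ag^2+C(1+g)\le-ch_i^2\qquad\text{whenever }|h_i|=D\ge L.
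\end{equation}
The bands $|h_i|\le L$ are eventually disjoint. Consider a time interval spent between bands $i$ and $i+1$.

While $c_{i+1}$ is the nearest level, \eqref{ric} drives $h_{i+1}$ toward $-\infty$ in finite time, so $c_i$ must become nearest. At a tie, both $h_i$ and $h_{i+1}$ strictly decrease, so $c_i$ remains nearest. Then $h_i$ falls to $L$ in finite time. In the same way, a trajectory above the top band enters it, and a trajectory cannot lie below the bottom band.

By \eqref{ric}, no band can be left upward. Each exit therefore leads to a lower band. Hence one function $h=h_i$ eventually satisfies $|h|\le L$.

\emph{Step 4: a \L ojasiewicz inequality.} The second bound in \eqref{dt} now gives
\begin{equation}\label{desc}
dh/dr\le-cg^2+C\e^{-\nu r}.
\end{equation}
So $h$ converges. Add a constant to $c_i$ to make the limit zero, and put
\[
\bar\mu(v)=\lim_{t\to\infty}\min\{1,\mu(c_i(t)+v,t)\}.
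\]
By \eqref{talweg} and Fatou's lemma, $1/\bar\mu$ is integrable near $0$. By (O3), there is $\vartheta\in[\frac12,1)$ with $\bar\mu(v)>|v|^\vartheta$ for small $v\ne0$.

The time after which $\mu(c_i(t)+v,t)\ge|v|^\vartheta$ always holds is a finite definable function of $v$. After decreasing $\nu$, it is at most $|v|^{-1/\nu}$ for small $v$. At all large times, therefore, either $g\ge|h|^\vartheta$ or $|h|\le\e^{-\nu r}$.

Put $P=h+C'\e^{-\nu r}$, with $C'$ large. By \eqref{desc},
\[
-dP/dr\ge c\,(g+\e^{-\nu r/2})^2.
\]
Thus $P$ decreases to $0$ and is positive. The preceding alternative gives $P^\vartheta\le C(g+\e^{-\nu r/2})$. It follows that $-\frac d{dr}P^{1-\vartheta}\ge cg$, and so $\int g\,dr<\infty$.
\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t4}}\label{p34}

\begin{proof}[Proof of Theorem \ref{t3}]
The vector field \eqref{lohe} is the gradient of $\frac12\|\s\|^2$ on $Y$, and it is tangent to $Y_2$. By Lemma \ref{land}, it equals $-\chi^{-1}\nabla\psi_2$ there.

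Use Lemma \ref{nf} with $\ell=2$ and $a=1$. Initially $S=O(\eps(t_0))$. Along the sequence of schedules, $\int(\eps^3+|\dot\eps|)\to0$. While the solution stays in the chart, \eqref{S} therefore gives $\sup S\to0$ and $\int E\to0$, and hence $\int R\to0$.

By \eqref{one}, as a function of the time $\chi\int_{t_0}^t\eps^2$, the coordinate $u_2$ solves the integral form of \eqref{lohe} up to a uniformly vanishing error. Gronwall's inequality shows that it converges uniformly to the exact solution. The exact orbit over $[0,\sigma+1]$ is compact, so finitely many successive charts suffice. The same bounds show that each trajectory far enough along the sequence has finite length. This proves the first assertion.

Equation \eqref{lohe} induces a closed equation for the Gram matrix, which is invariant under permutations. From an orthonormal start, all pairwise cosines therefore share one value $\bar c$, and
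\[
\dot{\bar c}=2(1+(m-1)\bar c)(1-\bar c).
\]
Thus $\log\frac{1+(m-1)\bar c}{1-\bar c}$ starts at $0$ and has derivative $2m$, which gives \eqref{cos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The biases stay bounded, because they are fixed or the penalized loss decreases. The proofs of Lemma \ref{conv}, and of Lemma \ref{select} for $\ell=0$, apply to any analytic objective, including one that does not depend on $\eps$. Almost every confined trajectory therefore converges to a critical point with positive semidefinite Hessian. Since the feature map is a submersion, the corresponding point of the UFM has the same property.

By Lemma \ref{bm} with $J=K$, this point minimizes the convex objective $h(M,b)$ over all matrices $M$ realized by unit vectors of any dimension. These matrices form a convex set, as one sees by taking weighted orthogonal sums.

The gradient of $h$ is the same at any two minimizers $\zeta,\zeta'$. Indeed, optimality and convexity give $\langle\nabla h(\zeta),\zeta'-\zeta\rangle=0$, so $\zeta'$ is an unconstrained minimizer of $h-\langle\nabla h(\zeta),\cdot\rangle$.

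Exchanging two empty classes $j,j'$ produces another minimizer. Hence $g_{ij}=g_{ij'}$ for all $i$, and $\mu_j\w_j=\mu_{j'}\w_{j'}$. Both multipliers are negative, so $\w_j=\w_{j'}$.
\end{proof}

\end{document}
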